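\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\Hplus}{\mathbb{C}_+}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bL}{\mathbf{L}}
\DeclareMathOperator{\Arg}{Arg}

\title{Three Sharp Extensions of the\\ Companion-Matrix Lyapunov Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a real Hurwitz companion matrix $A$ of order $n\ge2$, the solution of
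$A^\top X+XA=-R$ is known to be entrywise nonnegative whenever $R$ is
positive semidefinite. Equivalently, the solution of $AP+PA^\top=-Q$ is
positive semidefinite whenever $Q$ is symmetric and entrywise nonnegative.
We extend this theorem in three directions, each time with a necessary and
sufficient condition. First, $P$ is positive semidefinite for all Hurwitz
companion matrices if and only if the quadratic form of $Q$ is nonnegative
on the coefficient vectors of Hurwitz polynomials of degree $n-1$. This
covers all copositive $Q$, and strictly more when $n\ge4$. Second, we
determine all real Hurwitz matrices with the entrywise property. Those with
a given characteristic polynomial correspond bijectively, through the matrix
logarithm, to the points of an explicit convex set with a null set removed.
Third, for a real Schur companion matrix, the solution of the Stein equation
is entrywise nonnegative for all positive semidefinite forcing terms if and
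only if the eigenvalues satisfy a single scalar inequality. A criterion of
the same kind holds for every stability disc centered on the real axis.
\end{abstract}

\section{Introduction}

Gramians, stationary covariances and quadratic costs of a stable linear
system are computed from the pair of Lyapunov equations
\begin{align}
A^\top X+XA&=-R,\label{eq:X}\\
AP+PA^\top&=-Q,\label{eq:P}
\end{align}
where $A\in\R^{n\times n}$ is Hurwitz. Classical theory controls the
eigenvalues of their solutions and says nothing about off-diagonal entries.
The signs of these entries matter, for instance, when one asks whether two
state variables are positively correlated regardless of the driving noise.

A conjecture of Fortuna states that $X$ is entrywise nonnegative for every
positive semidefinite $R$ when $A$ is the companion matrix
\begin{equation}\label{eq:comp}
C=\begin{bmatrix}
0&1&&\\
&\ddots&\ddots&\\
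&&0&1\\
-\sigma_n&\cdots&-\sigma_2&-\sigma_1
\end{bmatrix}
\end{equation}
of a real Hurwitz polynomial $a(s)=s^n+\sigma_1s^{n-1}+\dots+\sigma_n$.
Ferrante proved it for real spectra in \cite{F1}. The general case was
proved by Ferrante \cite{F2} and by Wang, Colaneri and Chen \cite{WCC}.
In \cite{F2} the property is also shown to be equivalent to a dual one: $P$
is positive semidefinite for every symmetric entrywise nonnegative $Q$.

These works leave two problems open. The first is to find all state matrices
with the property. By \cite{F2}, it fails for non-Hurwitz matrices with
invertible Lyapunov operator, and it holds for $T^{-1}CT$ whenever $T$ is
nonsingular and entrywise nonnegative. It also holds for a $3\times3$ matrix
not of this form. A given matrix can be tested by solving finitely many
Lyapunov equations, but no description of the class was obtained. The second
problem concerns discrete time. Counterexamples for Schur companion matrices
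are given in \cite{WCC}, where it is asked when the Stein solution is
entrywise nonnegative in the original coordinates.

In this paper we solve the first problem, and we solve the second one in the
form in which nonnegativity is required for all positive semidefinite
forcing terms. We begin by finding the largest class of matrices $Q$ for
which the dual property holds for all Hurwitz companion matrices
(Theorem~\ref{thm:Q}). We then parametrize all Hurwitz matrices with the
property, with no restriction on their eigenvalues or Jordan structure
(Theorem~\ref{thm:A}). The class turns out to be convex in logarithmic
coordinates, apart from a nonsingularity condition. Finally, we treat Stein
equations for arbitrary discs centered on the real axis
(Theorem~\ref{thm:Stein}). For the unit disc, a Schur companion matrix of
order $n\ge2$ with eigenvalues $\lambda_k$ has the property exactly when
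\begin{equation}\label{eq:arctan}
\sum_{k=1}^n\arctan\frac{-2\Re[\lambda_k]}{1-|\lambda_k|^2}
\ \ge\ \frac{(n-1)\pi}{2}.
\end{equation}

Our approach combines the duality of \cite{F2} with three classical tools.
The first is Fej\'er's argument for locating zeros of orthogonal polynomials
\cite{Fejer}. It writes $X$ as a sum of squares of polynomials with no zeros
in the open right half-plane. A decomposition of this kind can also be
extracted by iterating the dimension-reduction identity of \cite{WCC},
although it is not stated there. The second tool is positive real
interpolation \cite{YS}, whose connection with Lyapunov inequalities is
developed in \cite{CL,HM,HMVW}. We use it together with the exponential
representation of positive real functions; see \cite{KN}. The third is
Szeg\H{o} quadrature \cite{JNT}, which underlies the known description of
the numerical range of a compressed shift \cite{GW,MSS}. We claim no novelty
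for these tools, and we prove the versions that we need.

Section~\ref{sec:aux} contains three auxiliary lemmas.
Section~\ref{sec:acute} uses duality to reduce entrywise nonnegativity to a
condition on pairs of vectors. Sections~\ref{sec:Q}, \ref{sec:A}
and~\ref{sec:Stein} prove the three theorems. Section~\ref{sec:interp} gives
control and filtering interpretations, and Section~\ref{sec:concl}
concludes.

{\bf Notation.}
We assume $n\ge2$, and all matrices are real. The space $\Sn$ of symmetric
matrices carries the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$.
The symbol $\ge$ is meant entrywise, while $\succeq$ and $\succ$ refer to
the semidefinite order. A matrix $X$ is \emph{completely positive} if it is
a sum of terms $pp^\top$ with $p\ge0$. A matrix $Q\in\Sn$ is
\emph{copositive} if $p^\top Qp\ge0$ for all $p\ge0$. The canonical vectors
are $\eps_1,\dots,\eps_n$, and $\R[A]$ is the algebra of real polynomials in
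$A$. A vector $u$ is \emph{cyclic} for $A$ if $(A,u)$ is controllable. In
that case $F\mapsto Fu$ is a linear isomorphism of $\R[A]$ onto $\R^n$. We
write $\Hplus$ for the open right half-plane and $\Arg$ for the principal
argument.

A vector $p$ is identified with the polynomial $p(s)=\sum_{j=1}^np_js^{j-1}$.
With this convention, $C^\top$ is multiplication by $s$ modulo $a(s)$. A
nonzero real polynomial is \emph{semi-Hurwitz} if it has no zeros in
$\Hplus$. Its real linear and quadratic factors show that its nonzero
coefficients share one sign. Finally, we set
\[
\cL(A):=\{X\in\Sn:\ X\succeq0,\ A^\top X+XA\preceq0\}.
\]
For Hurwitz $A$, this is the set of solutions of \eqref{eq:X} with
$R\succeq0$. We denote by $\cP_n$ the class of Hurwitz matrices $A$ such
that $X\ge0$ for all $X\in\cL(A)$.

\section{Auxiliary results}\label{sec:aux}

The first lemma applies Fej\'er's argument to the inner product induced by a
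Lyapunov solution on its own range.

\begin{lemma}\label{lem:factor}
Let $a$ be semi-Hurwitz, let $C$ be given by \eqref{eq:comp}, and let
$X\in\cL(C)$ have rank $r$. Then
\begin{equation}\label{eq:factor}
X=\sum_{k=1}^r p^{(k)}p^{(k)\top},
\end{equation}
where $p^{(k)}$ is a semi-Hurwitz polynomial of degree $n-r+k-1$ with
nonnegative coefficients.
\end{lemma}

\begin{proof}
Assume $r\ge1$ and set $R=-(C^\top X+XC)\succeq0$. If $Xv=0$, then
$v^\top Rv=0$. Hence $Rv=0$, and so $XCv=0$. Thus $\ker X$ is invariant
under $C$, and the range $V$ of $X$ is invariant under $C^\top$. This means
that $V$ is an ideal of $\R[s]/(a)$. Consequently
\[
V=\{dq:\ \deg q<r\}
\]
for a monic divisor $d$ of $a$ of degree $n-r$.

The formula $(Xu,Xv):=v^*Xu$ defines an inner product on the
complexification of $V$, and $(p,Xv)=v^*p$ for every $p$ in that space. For
$g=Xu$ we obtain
\begin{equation}\label{eq:dissip}
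2\Re[(C^\top g,g)]=2\Re[u^*C^\top Xu]=-u^*Ru\le0.
\end{equation}
Apply the Gram--Schmidt process to $d,sd,\dots,s^{r-1}d$. It gives a real
orthonormal basis $p^{(k)}=d\,q^{(k)}$, where $q^{(k)}$ has degree $k-1$ and
positive leading coefficient. For every real $u$,
\[
Xu=\sum_k(Xu,p^{(k)})\,p^{(k)}=\sum_kp^{(k)}p^{(k)\top}u,
\]
which is \eqref{eq:factor}.

Let $z$ be a zero of $q^{(k)}$ and write $p^{(k)}=(s-z)g$. Then $g$ belongs
to the complex span of $p^{(1)},\dots,p^{(k-1)}$. Since $\deg g\le n-2$, we
have $p^{(k)}=C^\top g-zg$. Orthogonality gives $z\,(g,g)=(C^\top g,g)$, so
$\Re[z]\le0$ by \eqref{eq:dissip}. The divisor $d$ is semi-Hurwitz as well.
Hence $p^{(k)}$ is semi-Hurwitz, and its coefficients have the sign of the
leading one.
\end{proof}

A \emph{Foster function} is a nonzero rational function of the form
\begin{equation}\label{eq:foster-sum}
\phi(s)=\alpha_0s+\sum_{j\ge1}\frac{\alpha_js}{s^2+y_j},
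\qquad \alpha_j\ge0,\quad y_j\ge0,
\end{equation}
with finitely many terms. Foster's reactance theorem \cite{Foster} states
that these are exactly the functions
\begin{equation}\label{eq:foster-prod}
\kappa\Bigl[s\prod_{j=1}^N(s^2+x_j)^{(-1)^j}\Bigr]^{\pm1},
\qquad \kappa>0,\quad N\ge0,\quad 0<x_1<\dots<x_N.
\end{equation}

Let $A$ be Hurwitz. Since $A^2$ has no eigenvalue in $(-\infty,0]$, the
function
\[
K_A(x):=\tfrac12\bigl[(1+x)^{-1}I-(xI+A^2)^{-1}\bigr]\in\R[A]
\]
is continuous on $[0,\infty)$ and is $O(x^{-2})$ at infinity. We define
\begin{equation}\label{eq:Z}
\cZ(A):=\Bigl\{\gamma I+\int_0^\infty\xi(x)K_A(x)\,dx\Bigr\},
\end{equation}
where $\gamma$ ranges over $\R$ and $\xi$ over the measurable functions from
$(0,\infty)$ to $[-1,1]$.

\begin{lemma}\label{lem:log}
Let $A$ be Hurwitz. The set $\cZ(A)$ is closed, convex and symmetric about
the origin, and the eigenvalues of its elements lie in the strip
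$|\Im[z]|<\pi/2$. Moreover, the closure of the set
$\{\phi(-A):\phi\text{ is a Foster function}\}$ is
$\{0\}\cup\{e^L:L\in\cZ(A)\}$.
\end{lemma}

\begin{proof}
Let $\cZ_0$ be the set obtained by taking $\gamma=0$ in \eqref{eq:Z}. It is
the image of the unit ball of $L^\infty(0,\infty)$ under a weak$^*$
continuous linear map. Hence it is compact, convex and symmetric, and
$\cZ(A)=\R I+\cZ_0$ is closed, convex and symmetric.

For $s\in\Hplus$ put $k_s(x)=\frac12[(1+x)^{-1}-(s^2+x)^{-1}]$. With
principal logarithms,
\begin{equation}\label{eq:tail}
\int_y^\infty k_s(x)\,dx=\tfrac12\log(s^2+y)-\tfrac12\log(1+y),
\qquad y\ge0,
\end{equation}
and the value at $y=0$ is $\log s$. The element of $\cZ(A)$ determined by
$\gamma$ and $\xi$ equals $g(-A)$, where
$g(s)=\gamma+\int_0^\infty\xi(x)k_s(x)\,dx$ is holomorphic on $\Hplus$.
Because $\Im[k_s(x)]$ does not change sign as $x$ varies, we have
$|\Im[g(s)]|\le|\Im[\log s]|<\pi/2$. This locates the eigenvalues.

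Now suppose that $\xi$ takes only the values $\pm1$ and has finitely many
jumps $0<x_1<\dots<x_N$, so that
\[
\xi=\pm\Bigl(1+2\sum_{j=1}^N(-1)^j\mathbf 1_{(x_j,\infty)}\Bigr).
\]
By \eqref{eq:tail}, $e^{g}$ is the function \eqref{eq:foster-prod}, and
$\kappa$ runs over $(0,\infty)$ as $\gamma$ runs over $\R$. Therefore the
matrices $\phi(-A)$ are exactly the matrices $\kappa e^L$ with $\kappa>0$
and $L\in\cZ_1$, where $\cZ_1\subseteq\cZ_0$ is the set produced by such
step functions.

The set $\cZ_1$ is dense in $\cZ_0$. To see this, divide a long interval
$[0,M]$ into short subintervals. On each of them replace a given $\xi$ by a
$\pm1$-valued function with at most one jump and the same mean, and replace
$\xi$ by $1$ beyond $M$. Since $K_A$ is uniformly continuous and integrable,
the integral changes arbitrarily little. Finally, $\{e^L:L\in\cZ_0\}$ is
compact and does not contain $0$, so its nonnegative multiples form a closed
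set. The last assertion follows.
\end{proof}

The third lemma is needed in discrete time. Let $m$ be a real monic
polynomial of degree $n$ whose zeros $\mu_1,\dots,\mu_n$ lie in the open
unit disc, and define
\begin{equation}\label{eq:Phi}
\Phi(\theta):=(n+1)\theta+2\sum_{k=1}^n\Arg(1-\mu_ke^{-i\theta}).
\end{equation}

\begin{lemma}\label{lem:quad}
The function $\Phi$ is strictly increasing, and $\Phi(\vartheta)=\pi$ for a
unique $\vartheta\in(0,\pi)$. Moreover,
\[
\max_p\
\frac{\int_{-\pi}^{\pi}\cos\theta\,|p(e^{i\theta})/m(e^{i\theta})|^2\,d\theta}
{\int_{-\pi}^{\pi}|p(e^{i\theta})/m(e^{i\theta})|^2\,d\theta}
=\cos\vartheta,
\]
where $p$ ranges over the nonzero real polynomials of degree less than $n$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
\Phi'(\theta)=1+\sum_k\frac{1-|\mu_k|^2}{|e^{i\theta}-\mu_k|^2}>0.
\]
Since the nonreal zeros occur in conjugate pairs, $\Phi$ is odd and
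$\Phi(\pi)=(n+1)\pi$. This proves the first assertion.

Put $m^\#(\zeta)=\zeta^nm(1/\zeta)$, which has no zeros in the closed unit
disc, and put $b=\zeta m/m^\#$. Then $b(e^{i\theta})=e^{i\Phi(\theta)}$. The
real polynomial $D=m^\#+\zeta m=m^\#(1+b)$ has degree $n+1$. Its zeros are
therefore the $n+1$ distinct points $\zeta_j=e^{i\theta_j}$,
$\theta_j\in(-\pi,\pi]$, at which $\Phi(\theta_j)$ is an odd multiple of
$\pi$. Those with largest real part are $e^{\pm i\vartheta}$.

We claim that every $\ell(\zeta)=\sum_{|k|\le n}\ell_k\zeta^k$ satisfies
\begin{equation}\label{eq:quad}
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\ell(e^{i\theta})}{|m(e^{i\theta})|^2}\,d\theta
=\sum_{j=1}^{n+1}\frac{\ell(\zeta_j)}{|m(\zeta_j)|^2\,\Phi'(\theta_j)}.
\end{equation}
Let $h=\zeta^n\ell$, a polynomial of degree at most $2n$. The left side is
the sum of the residues of $h/(\zeta mm^\#)$ in the open disc. The function
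$f=h/(\zeta mD)$ has the same residues there, because the difference of the
two functions is $h/(m^\#D)$. Since $f=O(\zeta^{-2})$ at infinity, the sum
of all its residues is zero, and its only other possible poles are the
$\zeta_j$. The residue at $\zeta_j$ is
\[
\frac{\ell(\zeta_j)}{|m(\zeta_j)|^2\,\zeta_jb'(\zeta_j)},
\qquad\text{where}\quad
\zeta_jb'(\zeta_j)=\Phi'(\theta_j)b(\zeta_j)=-\Phi'(\theta_j).
\]
This proves \eqref{eq:quad}.

Apply \eqref{eq:quad} to
$\ell(\zeta)=\bigl(\cos\vartheta-\frac12(\zeta+\zeta^{-1})\bigr)p(\zeta)p(1/\zeta)$.
All terms on the right are nonnegative. They all vanish for
$p=D/(\zeta^2-2\zeta\cos\vartheta+1)$, which is real and has degree $n-1$.
\end{proof}

\section{Lyapunov equations and acute pairs of vectors}\label{sec:acute}

Let $A$ be Hurwitz and let $\cT_A(Q)$ denote the solution of \eqref{eq:P}.
The solutions of \eqref{eq:X} and \eqref{eq:P} satisfy
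\[
\langle X,Q\rangle=-\langle X,AP+PA^\top\rangle
=-\langle A^\top X+XA,P\rangle=\langle R,P\rangle.
\]
This is the adjointness used in \cite{F2}. It shows that
\begin{equation}\label{eq:duality}
\cT_A(Q)\succeq0\quad\Longleftrightarrow\quad
\langle X,Q\rangle\ge0\ \text{ for all }X\in\cL(A).
\end{equation}
For $u,v\in\R^n$ set
\[
[u,v]:=\tfrac12\,\cT_A(uv^\top+vu^\top).
\]
We call the pair $u,v$ \emph{acute} for $A$ if $[u,v]\succeq0$. By
\eqref{eq:duality}, this means that $u^\top Xv\ge0$ for all $X\in\cL(A)$.
Note that $[u,u]$ is a controllability Gramian, so $[u,u]\succ0$ when $u$ is
cyclic. For nonsingular $T$ we have $\cL(T^{-1}AT)=T^\top\cL(A)T$. Hence
\begin{equation}\label{eq:columns}
T^{-1}AT\in\cP_n\quad\Longleftrightarrow\quad
\text{the columns of $T$ are pairwise acute for $A$.}
\end{equation}

The next result describes acute pairs. Part (ii) is a logarithmic form of
the positive real interpolation theorem; compare \cite{YS,CL,HM,HMVW}. We
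shall use the standard fact that a matrix with all eigenvalues in the strip
$|\Im[z]|<\pi$ is the principal logarithm of its exponential, and so is
determined by it.

\begin{proposition}\label{prop:acute}
Let $A$ be Hurwitz and let $u,v\in\R^n$ be nonzero.
\begin{enumerate}
\item[(i)] If $u,v$ is acute and $w\in\C^n$ is an eigenvector of $A^\top$
with $u^\top w=0$, then $[u,v]w=0$ and $v^\top w=0$.
\item[(ii)] If $u$ is cyclic, then $u,v$ is acute if and only if $v=e^Lu$
for some $L\in\cZ(A)$. This $L$ is unique.
\item[(iii)] If $u$ is cyclic, then $\cZ(A)$ is a neighborhood of $0$ in
$\R[A]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $P=2[u,v]$, so that
\begin{equation}\label{eq:uv}
AP+PA^\top=-uv^\top-vu^\top.
\end{equation}

(i) Let $A^\top w=\lambda w$. Multiplying \eqref{eq:uv} by $w^*$ and $w$
gives $2\Re[\lambda]\,w^*Pw=0$. Since $P\succeq0$, it follows that $Pw=0$.
Applying \eqref{eq:uv} to $w$ now gives $u\,(v^\top w)=0$.

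(ii) Let $X\in\cL(A)$, so that $z^\top XAz\le0$ for all real $z$. In
particular, $u^\top X(-A)u\ge0$. For $y\ge0$, write $u=(A^2+yI)z$. Then
\[
u^\top X(-A)(A^2+yI)^{-1}u=-(Az)^\top XA(Az)-y\,z^\top XAz\ge0.
\]
By \eqref{eq:foster-sum}, the pair $u,\phi(-A)u$ is acute for every Foster
function $\phi$. Acuteness passes to limits, so Lemma~\ref{lem:log} shows
that $u,e^Lu$ is acute for every $L\in\cZ(A)$.

For the converse, assume first that $P\succ0$. Factor $P=WW^\top$ with $W$
square, and set
\[
f=W^{-1}v,\qquad J=W^{-1}(AW+uf^\top).
\]
Then $WJW^\top=AP+uv^\top$, so $J$ is skew-symmetric by \eqref{eq:uv}.
Choose an orthonormal basis $z_1,\dots,z_n$ of $\C^n$ with
$Jz_j=i\omega_jz_j$. From $WJ-AW=uf^\top$ we get
$Wz_j=(f^\top z_j)(i\omega_jI-A)^{-1}u$. Therefore
\[
v=Wf=\sum_j(z_j^*f)\,Wz_j=\sum_j|f^\top z_j|^2(i\omega_jI-A)^{-1}u.
\]
Taking real parts gives $v=\phi(-A)u$ with the Foster function
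\[
\phi(s)=\sum_j|f^\top z_j|^2\frac{s}{s^2+\omega_j^2}.
\]

If only $P\succeq0$ is known, apply this argument to $v+\delta u$ with
$\delta>0$, noting that $[u,v+\delta u]\succ0$. Letting $\delta\to0$ shows
that the unique $F\in\R[A]$ with $v=Fu$ is a limit of matrices $\phi(-A)$.
As $F\ne0$, Lemma~\ref{lem:log} gives $F=e^L$ with $L\in\cZ(A)$. The matrix
$L$ is unique because it is the principal logarithm of $F$.

(iii) For small $L\in\R[A]$ we have $[u,e^Lu]\succ0$. By (ii),
$e^L=e^{L'}$ for some $L'\in\cZ(A)$. Both $L$ and $L'$ are principal
logarithms of this matrix, so $L=L'$.
\end{proof}

\section{The exact class of matrices $Q$}\label{sec:Q}

Define the closed convex cone
\[
\cQ_n:=\{Q\in\Sn:\ p^\top Qp\ge0
\text{ for every real Hurwitz $p$ of degree }n-1\}.
\]
A semi-Hurwitz polynomial $p$ of degree $d\le n-1$ is the limit, as
$\delta\to0^+$, of the Hurwitz polynomials $p(s+\delta)(1+\delta s)^{n-1-d}$.
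Hence, for $Q\in\cQ_n$, the inequality $p^\top Qp\ge0$ extends to all such
$p$.

\begin{theorem}\label{thm:Q}
Let $Q\in\Sn$. The solution $P$ of \eqref{eq:P} is positive semidefinite for
every real Hurwitz companion matrix $A$ if and only if $Q\in\cQ_n$.
Moreover, for every such $A$ and every $R\succeq0$, the solution $X$ of
\eqref{eq:X} is completely positive and has the factorization
\eqref{eq:factor}.
\end{theorem}

\begin{proof}
The assertion on $X$ is Lemma~\ref{lem:factor}. If $Q\in\cQ_n$, it gives
\[
\langle X,Q\rangle=\sum_kp^{(k)\top}Qp^{(k)}\ge0
\qquad\text{for all }X\in\cL(A),
\]
and $P\succeq0$ follows from \eqref{eq:duality}.

Conversely, let $p$ be a monic Hurwitz polynomial of degree $n-1$, and let
$A$ be the companion matrix of $(s+1)p(s)$. Then $A^\top p=-p$, so
\eqref{eq:P} gives $p^\top Qp=2\,p^\top Pp\ge0$.
\end{proof}

The cone $\cQ_n$ contains every copositive matrix, and in particular every
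symmetric $Q\ge0$. Thus Theorem~\ref{thm:Q} contains the theorem of
\cite{F2,WCC}. For $n\le3$, the cone $\cQ_n$ equals the copositive cone,
because every polynomial of degree at most two with positive coefficients is
Hurwitz. For $n\ge4$ it is strictly larger. Indeed, the quadratic form
\begin{equation}\label{eq:H2}
p_2p_3-p_1p_4
\end{equation}
is the second Hurwitz determinant of the reversed polynomial. It is
therefore positive on Hurwitz polynomials of degree $n-1$, while it is
negative at $\eps_1+\eps_4$.

\section{The full class of matrices $A$}\label{sec:A}

Fix a real monic Hurwitz polynomial $a$ of degree $n$, with companion matrix
$C$. Let $\cD(C)$ be the set of tuples $\bL=(L_1,\dots,L_n)$ of matrices in
$\R[C]$ such that
\begin{equation}\label{eq:D}
L_n=0,\qquad L_j-L_k\in\cZ(C)\quad(1\le j,k\le n),
\end{equation}
and put
\[
T(\bL):=\begin{bmatrix}e^{L_1}\eps_n&e^{L_2}\eps_n&\cdots&e^{L_n}\eps_n\end{bmatrix}.
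\]

\begin{theorem}\label{thm:A}
The set $\cD(C)$ is closed, convex, symmetric about the origin, and of
dimension $n(n-1)$. The matrix $T(\bL)$ is nonsingular for almost every
$\bL\in\cD(C)$. The map
\[
\bL\longmapsto T(\bL)^{-1}\,C\,T(\bL)
\]
is a bijection from $\{\bL\in\cD(C):\det T(\bL)\ne0\}$ onto the set of all
matrices in $\cP_n$ with characteristic polynomial $a$.
\end{theorem}

\begin{proof}
The vector $\eps_n$ is cyclic for $C$, so $\dim\R[C]=n$. The first assertion
follows from Lemma~\ref{lem:log} and Proposition~\ref{prop:acute}(iii). The
function $\det T(\bL)$ is real analytic in $L_1,\dots,L_{n-1}$. It is not
identically zero, because the vectors $e^L\eps_n$, $L\in\R[C]$, fill a
neighborhood of $\eps_n$. Its zero set therefore has measure zero.

Let $\bL\in\cD(C)$ and let $t_j=e^{L_j}\eps_n$. Each $t_j$ is cyclic for
$C$, since $e^{L_j}$ is invertible and commutes with $C$. Moreover,
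\begin{equation}\label{eq:tjtk}
t_j=e^{L_j-L_k}t_k.
\end{equation}
By Proposition~\ref{prop:acute}(ii), the $t_j$ are pairwise acute for $C$.
If $T(\bL)$ is nonsingular, \eqref{eq:columns} shows that the image of $\bL$
belongs to $\cP_n$.

Conversely, let $A\in\cP_n$ have characteristic polynomial $a$. All pairs
$\eps_n,\eps_j$ are acute for $A$. By Proposition~\ref{prop:acute}(i), an
eigenvector of $A^\top$ with last entry zero would have all its entries
equal to zero. The Hautus test then shows that $(A,\eps_n)$ is controllable.
Hence there is exactly one nonsingular $T$ with
\[
A=T^{-1}CT,\qquad T\eps_n=\eps_n,
\]
namely the one defined by $TA^k\eps_n=C^k\eps_n$ for $0\le k<n$.

By \eqref{eq:columns}, the columns $t_j$ of $T$ are pairwise acute for $C$,
and $t_n=\eps_n$. Proposition~\ref{prop:acute}(ii) gives unique
$L_j\in\cZ(C)$ with $t_j=e^{L_j}\eps_n$, and $L_n=0$. As before, each $t_k$
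is cyclic and \eqref{eq:tjtk} holds. Applying
Proposition~\ref{prop:acute}(ii) to the pair $t_k,t_j$, we find
$M\in\cZ(C)$ with $e^{L_j-L_k}=e^{M}$. The matrices $L_j$ and $L_k$ commute,
and their eigenvalues lie in the strip $|\Im[z]|<\pi/2$. The eigenvalues of
$L_j-L_k$ therefore lie in the strip $|\Im[z]|<\pi$, which forces
$L_j-L_k=M$. Thus $\bL\in\cD(C)$, and the map is onto. It is one-to-one
because $A$ determines $T$, and $T$ determines the $L_j$.
\end{proof}

Convexity has a concrete meaning when the zeros $\lambda_k$ of $a$ are
simple. Write $L_j=g_j(C)$ with $g_j$ a real polynomial. The eigenvector of
$A^\top$ for $\lambda_k$, normalized to have last entry one, is
\[
\bigl(e^{g_1(\lambda_k)},\dots,e^{g_n(\lambda_k)}\bigr)^\top.
\]
Take two members of $\cP_n$ with spectrum $\{\lambda_k\}$, and form an
entrywise weighted geometric mean of their eigenvector matrices, using
principal powers. If the result is nonsingular, it is the eigenvector matrix
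of another member of $\cP_n$ with the same spectrum. The same is true of the
entrywise reciprocal of one eigenvector matrix.

As an example, let $n=2$ with distinct real eigenvalues
$\lambda_1,\lambda_2<0$. The difference $k_{-\lambda_1}-k_{-\lambda_2}$ has
constant sign and integral $\log(\lambda_1/\lambda_2)$. Hence $A\in\cP_2$
exactly when $A^\top$ has eigenvectors $(w_1,1)^\top$ and $(w_2,1)^\top$
with $w_1,w_2>0$ and
\[
|\log(w_1/w_2)|\le|\log(\lambda_1/\lambda_2)|.
\]
The companion matrix attains equality.

\subsection{Nonnegative solutions need not be completely positive}

For $n\le4$, every positive semidefinite and entrywise nonnegative matrix is
completely positive; see \cite{BS}. We now show that in every higher
dimension, and for every Hurwitz spectrum, the class $\cP_n$ contains
matrices for which complete positivity fails. We use Horn's quadratic form
\cite{BS},
\begin{align*}
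x^\top Hx&=(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1)\\
&=(x_1-x_2+x_3-x_4+x_5)^2+4x_1x_4+4x_5(x_2-x_1),
\end{align*}
viewed as a form on $\R^n$. It is copositive: by the first expression we may
shift $x_1,\dots,x_5$ cyclically so that $x_1$ is smallest, and then the
second expression is nonnegative.

\begin{proposition}\label{prop:notCP}
Let $n\ge5$ and let $a$ be any real monic Hurwitz polynomial of degree $n$.
There is a matrix $A$ in the interior of $\cP_n$, with characteristic
polynomial $a$, such that $\langle X,H\rangle<0$ for some $X\in\cL(A)$. In
particular, this $X$ is not completely positive.
\end{proposition}

\begin{proof}
All brackets refer to the companion matrix $C$ of $a$. Define $y_0=0$,
$y_1=\eps_n$ and $y_{k+1}=y_{k-1}-Cy_k$. The vectors $y_1,\dots,y_{n-1}$
span the same space as $\eps_2,\dots,\eps_n$. Hence
$Y=\sum_{k=1}^{n-1}y_ky_k^\top$ is positive semidefinite, with kernel
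spanned by $\eps_1$. A telescoping sum gives
\[
CY+YC^\top=-y_ny_{n-1}^\top-y_{n-1}y_n^\top,
\]
that is, $[y_{n-1},y_n]=Y/2$. Since $\eps_1$ is not an eigenvector of
$C^\top$, Proposition~\ref{prop:acute}(i) and the Hautus test show that
$y_{n-1}$ and $y_n$ are cyclic.

Let $X_0$ solve \eqref{eq:X} with $A=C$ and $R=\eps_1\eps_1^\top$. By
observability $X_0\succ0$, and by adjointness $x^\top X_0y=[x,y]_{11}$.
Rescale $y_{n-1}$ and $y_n$ by positive factors to obtain unit vectors $u$
and $v$ for the inner product defined by $X_0$. They are orthogonal, because
$Y_{11}=0$. Choose a unit vector $w$ orthogonal to both, and set
\[
u_\delta=u+\delta w+\kappa\delta^2v,\qquad
v_\delta=v+\delta w+\kappa\delta^2u.
\]
The $(1,1)$ entries of $[u_\delta,v]$, $[u,v_\delta]$ and
$[u_\delta,v_\delta]$ are $\kappa\delta^2$, $\kappa\delta^2$ and
$(2\kappa+1)\delta^2$, respectively. For fixed $\kappa>0$, each of these
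three matrices has the form
\[
\begin{bmatrix}
\beta\delta^2&\delta f^\top+O(\delta^2)\\
\delta f+O(\delta^2)&Y_0+O(\delta)
\end{bmatrix},
\qquad\beta\ge\kappa,
\]
where $Y_0\succ0$ and the vector $f$ do not depend on $\kappa$. Fix
$\kappa>f^\top Y_0^{-1}f$ for all three vectors $f$. By Schur complements,
the three matrices are positive definite for small $\delta>0$.

Next fix $\alpha$ with $2\kappa/(2\kappa+1)<\alpha<1$, and define
\[
t_1=\alpha u_\delta,\quad t_2=u,\quad t_4=v,\quad t_5=\alpha v_\delta,\quad
t_3=t_2+t_4-t_1-t_5,
\]
and $t_j=u+v$ for $j\ge6$. As $\delta\to0$, each $t_j$ tends to a positive
multiple of $u$, $v$ or $u+v$. Since $[u,u]\succ0$, $[v,v]\succ0$ and
$[u,v]\succeq0$, the limit of $[t_j,t_k]$ is positive definite unless one
index lies in $\{1,2\}$ and the other in $\{4,5\}$. Three of these four
exceptional pairs were treated above. Thus, for a fixed small $\delta$, we
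have $[t_j,t_k]\succ0$ whenever $\{j,k\}\ne\{2,4\}$. With
$T=[t_1\ \cdots\ t_n]$, the second expression for Horn's form gives
\begin{align*}
\langle T^\top X_0T,H\rangle
&=4\bigl(t_1^\top X_0t_4+t_2^\top X_0t_5-t_1^\top X_0t_5\bigr)\\
&=4\alpha\delta^2\bigl(2\kappa-\alpha(2\kappa+1)\bigr)<0.
\end{align*}

Adding a small positive multiple of $v$ to $t_2$ makes $[t_2,t_4]$ positive
definite and preserves all the strict inequalities. A further small
perturbation makes $T$ nonsingular. Put $A=T^{-1}CT$ and $X=T^\top X_0T$.
Then $X\in\cL(A)$ and $\langle X,H\rangle<0$. Moreover,
\[
\cT_A(\eps_j\eps_k^\top+\eps_k\eps_j^\top)
=2\,T^{-1}[t_j,t_k]\,T^{-\top}\succ0\qquad\text{for all }j,k.
\]
These inequalities persist near $A$, so $A$ is interior to $\cP_n$.
\end{proof}

For the matrices $T^{-1}CT$ with $T\ge0$ considered in \cite{F2}, all
solutions with $R\succeq0$ are completely positive by Theorem~\ref{thm:Q}.
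The inequality $\langle X,H\rangle<0$ is stable under perturbation of $A$
with $R$ fixed. Hence, for $n\ge5$, those matrices are not even dense in
$\cP_n$.

\section{Stein equations}\label{sec:Stein}

Let $c\in\R$ and $\rho>0$. In this section $C$ is a real companion matrix
\eqref{eq:comp} whose eigenvalues $\lambda_1,\dots,\lambda_n$ lie in the
disc $|z-c|<\rho$. It is not assumed to be Hurwitz. Put $B=(C-cI)/\rho$ and
consider
\begin{equation}\label{eq:Stein}
X-B^\top XB=R,\qquad P-BPB^\top=Q.
\end{equation}
The usual Stein equations correspond to $c=0$ and $\rho=1$. As in continuous
time, the solutions satisfy $\langle X,Q\rangle=\langle R,P\rangle$. Let
\[
\theta_*:=\begin{cases}
0,&c\le-\rho,\\
\arccos(-c/\rho),&|c|<\rho,\\
\pi,&c\ge\rho.
\end{cases}
\]
Thus $2\theta_*$ is the angular measure of the part of the boundary circle
that lies in $\Hplus$.

\begin{theorem}\label{thm:Stein}
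Under these assumptions, the following statements about \eqref{eq:Stein} are
equivalent.
\begin{enumerate}
\item[(i)] $X\ge0$ for every $R\succeq0$.
\item[(ii)] $X\in\cL(C)$ for every $R\succeq0$.
\item[(iii)] $P\succeq0$ for every $Q\in\cQ_n$.
\item[(iv)] The eigenvalues of $C$ satisfy
\[
(n+1)\theta_*+2\sum_{k=1}^n
\Arg\Bigl(1-\frac{\lambda_k-c}{\rho}\,e^{-i\theta_*}\Bigr)\le\pi.
\]
\end{enumerate}
When they hold, $C$ is Hurwitz, and for every $R\succeq0$ the solution $X$
is completely positive and has the factorization \eqref{eq:factor}.
\end{theorem}

\begin{proof}
Let $\cS$ be the cone of solutions $X=\sum_{k\ge0}(B^\top)^kRB^k$ with
$R\succeq0$. It has nonempty interior, and its interior points are positive
definite. It is invariant under $X\mapsto F^\top XF$ for every $F\in\R[C]$.
If $u$ is cyclic, every real vector has the form $Fu$. Therefore, for a
cyclic $u$ and any $\sigma\in\R$,
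\begin{equation}\label{eq:propagate}
\sigma\,u^\top XCu\le0\ \text{ on }\cS
\quad\Longleftrightarrow\quad
\sigma\,(C^\top X+XC)\preceq0\ \text{ on }\cS.
\end{equation}

\medskip
\noindent\textit{(i) implies (ii).}
We have $C\eps_1=-\sigma_n\eps_n$. Suppose first that $\sigma_n=0$. Then
$B\eps_1=\beta\eps_1$ with $|\beta|<1$, and \eqref{eq:Stein} gives
\[
X\eps_1=(I-\beta B^\top)^{-1}R\eps_1.
\]
As $R$ ranges over the positive semidefinite matrices, $R\eps_1$ covers an
open half-space. Since $n\ge2$, the vectors $X\eps_1$ then cover a whole
line, which contradicts (i).

Thus $\sigma_n\ne0$, the matrix $C$ is nonsingular, and
$\eps_1=-\sigma_nC^{-1}\eps_n$ is cyclic. By (i),
\[
\sigma_n\,\eps_1^\top XC\eps_1=-\sigma_n^2X_{1n}\le0\qquad(X\in\cS).
\]
Hence $\sigma_n(C^\top X+XC)\preceq0$ on $\cS$ by \eqref{eq:propagate}. For
real $z\ne0$, the linear functional $X\mapsto\sigma_nz^\top XCz$ is not
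identically zero on $\Sn$, because $Cz\ne0$. Being nonpositive on $\cS$, it
is negative at every interior point of $\cS$. Lyapunov's theorem now shows
that $\sigma_nC$ is Hurwitz.

If $\sigma_n<0$, then all zeros of $a$ lie in $\Hplus$. One of them, say
$\lambda$, is real, since $a(0)<0$. The polynomial $p=a/(s-\lambda)$ is a
real eigenvector of $C^\top$, so $pp^\top\in\cS$. Its coefficients satisfy
$p_n=1$ and $p_{n-1}<0$, which contradicts (i). Hence $\sigma_n>0$. This
proves (ii) and shows that $C$ is Hurwitz.

\medskip
\noindent\textit{(ii) implies (iii), and (iii) implies (i).}
Under (ii), the cone $\cL(C)$ contains a positive definite matrix, so $a$ is
semi-Hurwitz. Lemma~\ref{lem:factor} gives \eqref{eq:factor} for every
$X\in\cS$. Therefore $\langle R,P\rangle=\langle X,Q\rangle\ge0$ for all
$R\succeq0$ and $Q\in\cQ_n$, which is (iii). The choice
$Q=\eps_j\eps_k^\top+\eps_k\eps_j^\top$ in (iii) gives (i).

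\medskip
\noindent\textit{(ii) is equivalent to (iv).}
By \eqref{eq:propagate} and linearity, (ii) holds exactly when
$\eps_n^\top XC\eps_n\le0$ for all forcing terms $R=qq^\top$, $q\in\R^n$.
Put $\eta_k=q^\top B^k\eps_n$ and $m(\zeta)=\det(\zeta I-B)$. For
$|\zeta|\ge1$,
\[
\sum_{k\ge0}\eta_k\zeta^{-k-1}=q^\top(\zeta I-B)^{-1}\eps_n
=\frac{p(\zeta)}{m(\zeta)}.
\]
Since $(B,\eps_n)$ is controllable, $p$ ranges over all real polynomials of
degree less than $n$ as $q$ ranges over $\R^n$. Using $C=cI+\rho B$ and
Parseval's identity, we obtain
\[
\eps_n^\top XC\eps_n=\sum_{k\ge0}\eta_k(c\,\eta_k+\rho\,\eta_{k+1})
=\frac1{2\pi}\int_{-\pi}^{\pi}(c+\rho\cos\theta)
\Bigl|\frac{p(e^{i\theta})}{m(e^{i\theta})}\Bigr|^2d\theta.
\]
By Lemma~\ref{lem:quad}, with $\mu_k=(\lambda_k-c)/\rho$, this is
nonpositive for all $p$ if and only if $c+\rho\cos\vartheta\le0$. As
$0<\vartheta<\pi$, the last condition is equivalent to
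$\theta_*\le\vartheta$. Since $\Phi$ is increasing, it is also equivalent to
$\Phi(\theta_*)\le\pi$, which is (iv).
\end{proof}

If the disc lies in the left half-plane, then $\theta_*=0$ and (iv) is
automatic. For the unit disc, $\theta_*=\pi/2$. The identity
\[
\Arg(1+i\lambda)+\Arg(1+i\bar\lambda)
=\arctan\frac{2\Re[\lambda]}{1-|\lambda|^2}\qquad(|\lambda|<1)
\]
then turns (iv) into \eqref{eq:arctan}. For a Schur polynomial of degree
two, the criterion reduces to $\sigma_1+\sigma_2\ge1$. For $a(z)=(z+x)^n$
with $-1<x<1$, it reduces to
\[
x\ge\tan\frac{(n-1)\pi}{4n}.
\]

Theorem~\ref{thm:A} also describes the Schur matrices $B$, companion or not,
with property (i). Indeed, as in \cite{WCC}, the Cayley transform identifies
the cone $\cS$ with $\cL\bigl((B-I)(B+I)^{-1}\bigr)$.

\section{Control and filtering interpretations}\label{sec:interp}

\subsection{Persistence under state feedback}

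The matrices $T^{-1}CT$ with $T\ge0$ have an intrinsic role within $\cP_n$:
they are the ones whose positivity survives all stabilizing feedbacks
through a suitable scalar input.

\begin{proposition}\label{prop:feedback}
Let $(A,b)$ be a controllable single-input pair. Let $T$ be the matrix for
which $TAT^{-1}$ has the form \eqref{eq:comp} and $Tb=\eps_n$. Then every
Hurwitz matrix $A+bf^\top$, $f\in\R^n$, belongs to $\cP_n$ if and only if
$T\ge0$ or $-T\ge0$.
\end{proposition}

\begin{proof}
The Hurwitz closed-loop matrices are exactly the matrices $T^{-1}CT$, where
$C$ is an arbitrary Hurwitz companion matrix. Let $U$ be the set of Hurwitz
polynomials of degree $n-1$ with positive coefficients. By
\eqref{eq:columns} and Theorem~\ref{thm:Q}, the stated property holds if and
only if $(t_j^\top p)(t_k^\top p)\ge0$ for all columns $t_j,t_k$ of $T$ and
all $p\in U$. This is clear if $T\ge0$ or $-T\ge0$.

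Conversely, this condition places $T^\top U$ in the union of the nonnegative
and nonpositive orthants, with the origin removed. The set $U$ is connected,
as one sees by factoring into linear and quadratic terms with positive
coefficients. Hence $T^\top U$ lies in one of the two orthants. Every
$\eps_j$ is in the closure of $U$, so all rows of $T$ lie in that orthant.
\end{proof}

\subsection{Stationary covariances}

Let $C$ be a Hurwitz companion matrix and consider
$dz=C^\top z\,dt+G\,dW$, where $W$ is a standard vector Wiener process. The
stationary covariance $X$ solves \eqref{eq:X} with $A=C$ and $R=GG^\top$. By
Theorem~\ref{thm:Q}, the stationary state is distributed as
$\sum_{k=1}^r\nu_kp^{(k)}$, where the $\nu_k$ are independent standard
Gaussian variables, $r$ is the rank of $X$, and all loadings $p^{(k)}$ are
nonnegative. The inequalities $\langle X,Q\rangle\ge0$ that hold for all $C$
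and $G$ are precisely those with $Q\in\cQ_n$. For $n\ge4$, for example,
\eqref{eq:H2} gives
\[
\operatorname{Cov}(z_2,z_3)\ge\operatorname{Cov}(z_1,z_4)\ge0.
\]
Now let $C$ be a Schur companion matrix and let $z(t+1)=C^\top z(t)+w(t)$,
with $w$ white noise. The stationary state components are nonnegatively
correlated for every noise covariance exactly when \eqref{eq:arctan} holds.

\section{Conclusions}\label{sec:concl}

We have found the exact cone of forcing terms for which the dual
companion-matrix theorem holds uniformly over real Hurwitz companion
matrices. We have parametrized all real Hurwitz matrices that map positive
semidefinite forcing to entrywise nonnegative solutions, and we have reduced
the same property for companion Stein equations to one inequality on the
eigenvalues. The discrete-time criterion concerns all positive semidefinite
forcing terms at once; it does not decide the case of a single prescribed
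$R$. Proposition~\ref{prop:notCP} suggests a further problem: for $n\ge5$,
determine the parameters in $\cD(C)$ for which every solution with
$R\succeq0$ is completely positive.

\end{document}
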